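# Optimal Approximation Ratios for Indefinite Quadratic Maximization over Roots of Unity with All Harmonics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of $\sum h_{kl}(z_k\bar z_l)$ over $m$-th roots of unity. The sum runs over the edges of a graph given with a proper $\chi$-coloring, and each $h_{kl}$ is an arbitrary real function with mean zero. For $m=2,3$ this is zero-diagonal quadratic maximization, and $\chi=2$ then gives the bilinear problem of Grothendieck's inequality. We prove that for every $\chi$ there is a number $m_0(\chi)$, which we do not compute, such that for all $m\ge m_0(\chi)$ the worst-case ratio between the optimum and its semidefinite relaxation is exactly $1/(m-1)$. For all $m$ and $\chi$ we obtain the ratio $\Omega(1/(m\Lambda))$, where $\Lambda=1+\ln\chi/\ln(2+\ln m/\ln\chi)$. Randomized polynomial-time algorithms attain both ratios, up to an arbitrarily small loss. Under the Unique Games Conjecture, it is NP-hard to improve the first ratio by any fixed amount, or the second by more than an absolute constant factor.

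**Keywords:** Grothendieck inequality, roots of unity, linear equations modulo $m$, semidefinite programming relaxation, approximation threshold.

**MSC subject classification:** 90C20, 90C22, 68W25.

## 1 Introduction

Two results underlie the semidefinite programming (SDP) approach to indefinite forms in sign variables. Alon and Naor [2] turned Grothendieck's inequality into a constant-ratio algorithm for bilinear forms. Charikar and Wirth [5] obtained the ratio $\Omega(1/\log n)$ for quadratic forms with zero diagonal. Alon, Makarychev, Makarychev and Naor [1] connected the two: over $\chi$-colorable graphs, the worst SDP ratio has order $1/\log\chi$.

Huang and Zhang [12] carried both problems over to $m$-th roots of unity. They proved the ratio $\Omega(1/\log n)$ for Hermitian forms and $m^2(1-\cos\frac{2\pi}{m})/(4\pi)-1$ for bilinear forms. For the continuous bilinear problem they obtained $0.7118$, using work of Haagerup [8].

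The best possible ratios are difficult to evaluate. Under the Unique Games Conjecture (UGC) [13], Raghavendra [20] identified the approximation thresholds of constraint satisfaction problems with SDP gaps. Raghavendra and Steurer [21] showed that the threshold of the real bilinear problem is the reciprocal of Grothendieck's constant. Neither the real nor the complex Grothendieck constant is known; see [10, 11] for recent bounds.

A Hermitian form sees only the first harmonic of the relative phase $z_k\bar z_l$. Here we allow all harmonics, so that each edge carries an arbitrary mean-zero function of $z_k\bar z_l$. For $m\le3$ there are no further harmonics, and we recover the problems of [2, 5, 12]. For general $m$, the objective is the advantage over a random assignment in a weighted system of difference equations modulo $m$. SDP algorithms that beat a random assignment for such systems go back to [3, 9]. Put
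$$\Lambda=\Lambda(\chi,m)=1+\frac{\ln\chi}{\ln(2+\ln m/\ln\chi)}.$$
For graphs given with a proper $\chi$-coloring, we prove the following.

* **Exact ratio (Theorem 3.6).** If $m\ge m_0(\chi)$, the worst-case SDP ratio is exactly $1/(m-1)$. An efficient rounding attains it up to an arbitrarily small loss.
* **All parameters (Theorem 2.2).** For all $m,\chi\ge2$, the ratio $\Omega(1/(m\Lambda))$ is attainable in randomized polynomial time.
* **Optimality (Theorem 4.2).** Under UGC, the first ratio is optimal, and the second is optimal up to an absolute constant. A proof of UGC has been announced in [18]; we keep it as an explicit hypothesis.

So for large $m$ the Grothendieck constant of this problem has a closed form, and it does not depend on the number of colors. The standard truncation argument gives only $\Omega(1/(m\log\chi))$. Our results show that its logarithmic loss is necessary when $\chi\ge m^{\Omega(1)}$, and that it can be replaced by a constant when $\chi\le(\log m)^{O(1)}$. We do not compute $m_0(\chi)$, and we do not determine the optimal ratios for the single-harmonic problems.

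The exact ratio follows from a geometric statement. Attach a regular simplex with $m$ unit vertices to each variable. For $m\ge m_0(\chi)$, one can select a random vertex of every simplex so that two vertices $u,u'$ of differently colored simplices are selected together with probability exactly $(1+\langle u,u'\rangle)/m^2$. The difficulty is that antipodal vertices must never be selected together, so there is no slack in which to absorb a rounding error.

Several ingredients come from earlier work. The simplex encoding is that of Frieze and Jerrum [6]. An unnormalized rule with kernel $1+\langle u,u'\rangle$ is the Gaussian form of a model of Gisin and Gisin [7]. Completing a partial rule by a remainder term is an idea used by Barrett [4]. Regev and Toner [22] reproduced inner products exactly with binary outputs, using two bits of communication. The hardness proof follows the scheme of [14, 21]. The main new tools are a norm for errors that vanish at antipodal pairs, and a normalization whose error is small in that norm.

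Section 2 sets up the model and treats all $m$ and $\chi$. Section 3 proves the exact ratio, and Section 4 proves hardness. Two Gaussian calculations are deferred to the appendix.

**Notation.** $\Omega_m$ is the set of $m$-th roots of unity, $\operatorname{avg}_a$ is the average over $a\in\Omega_m$, and $t_+=\max(t,0)$. The optimal value of a problem (P) is $v(\mathrm P)$. The letter $C$ denotes absolute constants unless stated otherwise. Gaussian vectors are standard, and differently named ones are independent.

$H_j$ is the orthonormal Hermite polynomial of degree $j$, and $P_j$ is the projection onto Hermite degree $j$. For square-integrable functions on Gaussian $\mathbb R^p$, put
$$[\varphi,\psi](t)=\sum_{j\ge0}\langle P_j\varphi,P_j\psi\rangle t^j .$$
This is the expected product of $\varphi$ and $\psi$ at two Gaussian arguments with cross-covariance $tI$. In particular, their covariance is at most $|t|\,\|\varphi\|_2\|\psi\|_2$ in absolute value.

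For a power series, $\|\cdot\|_W$ is the sum of the absolute values of its coefficients. This norm is submultiplicative, and $\|[\varphi,\psi]\|_W\le\|\varphi\|_2\|\psi\|_2$. We use Gaussian hypercontractivity freely. In particular, $\|\varphi\|_q\le(q-1)^{j/2}\|\varphi\|_2$ for $q\ge2$ and Hilbert-valued polynomials of degree at most $j$.

## 2 Indefinite quadratic maximization with all harmonics

Fix a simple graph on $\{1,\dots,n\}$ with edge set $\mathcal E$ and a proper coloring by $\chi\ge2$ colors. After adding isolated vertices, we may assume that every color is used. For mean-zero functions $h_{kl}:\Omega_m\to\mathbb R$, consider
$$\text{(HQP)}\qquad\max\ \sum_{(k,l)\in\mathcal E}h_{kl}(z_k\bar z_l)\quad\text{s.t. } z_k\in\Omega_m,\ k=1,\dots,n,$$
and its relaxation
$$\text{(SDP)}\qquad\begin{aligned}\max\ \ &\frac{m-1}{m^2}\sum_{(k,l)\in\mathcal E}\ \sum_{a,b\in\Omega_m}h_{kl}(a\bar b)\langle u_{k,a},u_{l,b}\rangle\\ \text{s.t. }\ &|u_{k,a}|=1,\qquad\langle u_{k,a},u_{k,b}\rangle=-\tfrac1{m-1}\quad(a\ne b).\end{aligned}$$
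An assignment $z$ gives a feasible solution of the same value: take $u_{k,a}=e_{a\bar z_k}$ for a fixed regular simplex $(e_t)$.

Fix a feasible solution in $\mathbb R^d$, where $d\le nm$. We write $x=(k,a)$ and $y=(l,b)$, and give each index the color of its vertex. The constraints imply $\operatorname{avg}_a u_{k,a}=0$. If $\varphi_x$ is a fixed function $\varphi$ of the projections of $u_x$ on some Gaussian vectors, and $|b_a|\le1$, the covariance bound gives
$$\operatorname{Var}\big(\operatorname{avg}_a b_a\varphi_{k,a}\big)\le 2\|\varphi\|_2^2/m.\tag{1}$$

A *kernel* is a symmetric real function on pairs of differently colored indices. Its restriction to a pair of colors is a *block*. Our main example is $\rho(x,y)=\langle u_x,u_y\rangle$.

A *response* is a random family $F_x\ge0$ with $\operatorname{avg}_aF_{k,a}=1$ for every $k$. Given $F$, choose independently $z_k=a$ with probability $F_{k,a}/m$. Then
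$$\operatorname{Prob}\{z_k=a,\ z_l=b\}=K(x,y)/m^2,\qquad K(x,y)=\mathbb E[F_xF_y].$$
Let $\mathcal R$ be the set of these kernels. It is the convex hull of the kernels of the $m^n$ assignments. The expected objective value is a linear functional $\ell(K)$, and at an optimal SDP solution
$$\ell(1+c\rho)=c\,v(\mathrm{SDP})/(m-1).\tag{2}$$
Our aim is therefore to show $1+c\rho\in\mathcal R$ with $c$ as large as possible.

Finite precision costs only an arbitrarily small relative error. Indeed, optimizing one edge and choosing the other variables at random shows that $v(\mathrm{HQP})\ge\max\|h_{kl}\|_\infty/m$.

Let $\mathcal V$ be the space of kernels $\mu_x+\mu_y+E^0(x,y)$ with $\operatorname{avg}_a\mu_{k,a}=0$ and $\operatorname{avg}_aE^0((k,a),y)=0$. It contains $\rho$, and it contains $K-1$ for every $K\in\mathcal R$.

For a block $E$, let $\gamma(E)$ be the least value of $\max_x|A_x|\max_y|B_y|$ over Hilbert space factorizations $E(x,y)=\langle A_x,B_y\rangle$. For a kernel, take the maximum over its blocks. This norm is submultiplicative under entrywise products, so $\gamma(\Psi(\rho))\le\|\Psi\|_W$. Put $\gamma_0=1/(32\chi^2)$.

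**Lemma 2.1** *If $E\in\mathcal V$ and $\gamma(E)\le\gamma_0$, there are random variables with $|\alpha_x|\le\frac12$ and $\operatorname{avg}_a\alpha_{k,a}=0$ such that $\mathbb E[(1+\alpha_x)(1+\alpha_y)]=1+E(x,y)$.*

*Proof.* For each block, Krivine's rounding [16, 2] samples in polynomial time mean-zero signs with $\mathbb E[s_xs_y]=E(x,y)/(2\gamma_0)$. Here we use that its constant $\frac2\pi\ln(1+\sqrt2)$ exceeds $\frac12$. Put $\alpha_{k,a}=(s_{k,a}-\operatorname{avg}_bs_{k,b})/4$ on these two colors, and $\alpha=0$ elsewhere. This contributes $E^0/(32\gamma_0)$ on the block and nothing on other blocks. Use each of these rules with probability $32\gamma_0$. Their total probability is at most $\frac12$.

With probability $\frac12$, choose a uniform color, and put $\alpha_x=2\chi\mu_x$ on it and $\alpha=0$ elsewhere. This contributes $\mu_x+\mu_y$. It respects the bound on $\alpha$, because $\mu_x$ is an average of entries of $E$. With the remaining probability put $\alpha=0$. □

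Averaging a kernel $K$ with the kernel $1+E$, where $E=1+c\rho-K$, we obtain
$$K\in\mathcal R,\quad\gamma(K-1-c\rho)\le\gamma_0\quad\Longrightarrow\quad1+\tfrac c2\rho\in\mathcal R.\tag{3}$$

From now on $g$ is a Gaussian vector and $\xi_x=\langle g,u_x\rangle$. We distinguish two cases, using a large absolute constant $C_1$ chosen below.

### 2.1 Rounding by truncation

Suppose $\ln m<C_1\ln\chi$, so that $\Lambda$ has order $\ln\chi$. Here the truncation method of [5, 1, 12] suffices. Let $\alpha_x$ be $\xi_x/T$ clipped to $[-1,1]$, and put
$$F_{k,a}=1+(\alpha_{k,a}-\operatorname{avg}_b\alpha_{k,b})/2.$$
We have $\|\alpha_x-\xi_x/T\|_2\le Ce^{-T^2/8}$ and $\operatorname{avg}_a\xi_{k,a}=0$. So the kernel of this response is within $Ce^{-T^2/8}$ of $1+\rho/(4T^2)$ in the norm $\gamma$. If $T^2$ is a large multiple of $\ln\chi$, then (3) applies with $c=\Omega(1/\Lambda)$.

### 2.2 Rounding with cancellation of high degrees

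Suppose $\ln m\ge C_1\ln\chi$. We first build a rule whose kernel has no terms of degrees $2,\dots,r$. To cancel the higher degrees, each color concentrates on a sparse random set of values, and the other colors react slightly to that set.

Put $\beta=2+\ln m/\ln\chi$, $L=(\ln m)/56$ and $r=\lceil C_2\Lambda\rceil$. Since $\Lambda\le3\ln\chi$, we have $L/r\ge\sqrt\beta$ once $C_1$ is large in terms of $C_2$. Hence
$$(r/L)^r\le\chi^{-C_2/2},\qquad e^{-L}\le\chi^{-C_1/56}.\tag{4}$$
We shall use the bound
$$\sqrt{j!}\,|H_j(t)|\le(|t|+\sqrt j)^j,\tag{5}$$
which follows from $\sqrt{j!}H_j(t)=\mathbb E(t+\mathrm iZ)^j$ for a standard normal $Z$.

*Low degrees.* Gauss–Hermite quadrature with $r$ nodes $t_i$ has positive weights $p_i$, satisfies $|t_i|\le2\sqrt r$, and is exact up to degree $2r-1$. Let $\nu$ give mass $p_i(1+t_i/(2\sqrt r))$ to $t_i$. This is a probability measure. Its moments $\nu_j=\int H_j\,d\nu$ satisfy $\nu_1=1/(2\sqrt r)$ and $\nu_j=0$ for $2\le j\le r$. By (5), $|\nu_j|\le5^j$ for all $j$.

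Let $\theta=1/100$ and $Y\sim\nu$. Let $f_0$ be the density of $\theta Y+\sqrt{1-\theta^2}Z$ with respect to Gaussian measure. Its Hermite coefficients are $\theta^j\nu_j$, so $\|f_0\|_4\le2$ and
$$[f_0,f_0](t)=1+ct+O(t^{r+1}),\qquad c=\theta^2/(4r).$$
Define $\psi=\big((1+ct)/[f_0,f_0]\big)^{1/2}-1$. Expanding binomial series in the submultiplicative norm $\sum_j5^j|\psi_j|$ gives
$$\psi(t)=\sum_{j>r}\psi_jt^j,\qquad\sum_j5^j|\psi_j|\le\tfrac12 .$$

*High degrees.* Put
$$e_L(t)=e^{\sqrt L\,t-L/2},\qquad\varphi=\sum_{r<j\le L}\psi_j\sqrt{j!}\,L^{-j/2}H_j.$$
The Hermite coefficients of $e_L$ are $L^{j/2}/\sqrt{j!}$. Thus $[e_L,\varphi]$ is the part of $\psi$ of degree at most $L$.

We have $\|\varphi\|_4\le\frac12$. Also $\|\varphi\|_2\le(r/L)^{r/2}$, because $(j/(25L))^{j/2}$ decreases for $j\le L$. By (5), $|\varphi(t)|\le\frac12$ for $|t|\le4\sqrt L$.

Set $\varphi$ to zero outside this interval and subtract the mean; call the result $\varphi_1$. Then $|\varphi_1|\le1$ and $\|\varphi_1\|_2\le\|\varphi\|_2$. Hölder's inequality gives $\|\varphi-\varphi_1\|_2\le e^{-2L}$. Since $\|e_L\|_2=e^{L/2}$,
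$$\|[e_L,\varphi_1]-\psi\|_W\le2e^{-L}.$$

Draw Gaussian vectors $g_1,\dots,g_\chi$. For $x$ of color $i$, put
$$W_x=f_0(\xi_x)\,e_L(\langle g_i,u_x\rangle)\prod_{i'\ne i}\big(1+\varphi_1(\langle g_{i'},u_x\rangle)\big).$$
Then $W_x\ge0$ and $\mathbb EW_x=1$. For differently colored $x,y$, the expectation $\mathbb E[W_xW_y]$ is the value at $\rho(x,y)$ of
$$[f_0,f_0]\,\big(1+[e_L,\varphi_1]\big)^2\,\big(1+[\varphi_1,\varphi_1]\big)^{\chi-2}.$$
This series is within $C(e^{-L}+\chi(r/L)^r)$ of $1+ct$ in $\|\cdot\|_W$.

*Normalization.* From $\mathbb E(1+\varphi_1)^4\le1+11\|\varphi_1\|_2^2$ and (4), we get $\mathbb EW_x^4\le Ce^{6L}$. Let $s_k=\operatorname{avg}_aW_{k,a}$. Put $F_x=W_x/s_k$ if $|s_k-1|\le m^{-1/4}$, and $F_x=1$ otherwise.

By (1), the second case has probability at most $Ce^{3L}m^{-1/2}$. Hölder's inequality gives $\|F_x-W_x\|_2\le Ce^{3L}m^{-1/8}$. So normalization changes the kernel by at most $Ce^{6L}m^{-1/8}=Ce^{-L}$ in the norm $\gamma$. By (4), choosing first $C_2$ and then $C_1$ large makes the total error at most $\gamma_0$. Hence (3) applies with $c=\Omega(1/\Lambda)$.

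In neither case does the algorithm need to compute the error $E$ used in (3). It can instead maximize $\ell$ over $\{E\in\mathcal V:\gamma(E)\le\gamma_0\}$. This is an SDP, and its maximizer does at least as well. We have proved the following.

**Theorem 2.2** *For all $m,\chi\ge2$, there is a randomized algorithm, polynomial in $n$ and $m$, which given an instance of (HQP) with a proper $\chi$-coloring finds a solution of expected value at least $v(\mathrm{SDP})/(Cm\Lambda)$.*

## 3 The exact ratio for large $m$

We now show that $D:=1+\rho$ belongs to $\mathcal R$ when $m$ is large. The correction (3) is no longer available, since it halves the ratio.

### 3.1 Errors that vanish at antipodal pairs

We extend $\gamma$ to blocks with values in $(\mathbb R^d)^{\otimes p}$. Call such a block *elementary* if it is obtained by contracting over a Hilbert space $\mathcal H$ two tensors
$$A_x\in\mathcal H\otimes(\mathbb R^d)^{\otimes p_1},\qquad B_y\in\mathcal H\otimes(\mathbb R^d)^{\otimes(p-p_1)},$$
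with the $p$ remaining slots in any fixed order. Its cost is $\max|A_x|\max|B_y|$, where tensors carry the Hilbert–Schmidt norm. Let $\gamma$ be the least total cost of a decomposition into elementary blocks.

Terms with the same slot pattern can be merged by direct sums. Hence $\gamma$ has a semidefinite description by Gram matrices, of polynomial size for $p\le2$. Contracting a slot with $u_x$ or $u_y$ does not increase $\gamma$.

Put $w=u_x+u_y$, so that $|w|^2=2D$. For a scalar block define
$$\|E\|_*=\min\{\gamma(\Gamma)+\gamma(M):\ E=D\,\Gamma+M[w,w]\},$$
where $\Gamma$ is scalar and $M$ is matrix-valued. The value is $\infty$ if no such representation exists. For a kernel, take the maximum over blocks. We have
$$\gamma(E)\le4\|E\|_*,\qquad\|D\Gamma\|_*\le\gamma(\Gamma).$$

Below, $A_x$ and $B_y$ are functions of a Gaussian vector and of auxiliary independent randomness. We write
$$\|A\|_{p,q}=\max_x\sum_{j\le p}\big(\mathbb E|\nabla^jA_x|^q\big)^{1/q},$$
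with derivatives taken in that Gaussian vector. Define the profiles
$$f_1(t)=\sqrt{2\pi}\,t_+,\qquad f_2(t)=2\cdot\mathbf 1[t>0].$$
Let $f_3\ge0$ be smooth, compactly supported in $(0,\infty)$, and of Gaussian mean one. The profiles $f_1,f_2$ also have mean one, and $[f_1,f_2](t)=1+t$.

The next two lemmas are proved in Appendix A. Their constants do not depend on $n$, $m$ or $d$.

**Lemma 3.1** *Let $\tau\in\mathbb R$, and suppose that $B_y=0$ whenever $\xi_y<-\tau$. Then*
$$\big\|\mathbb E[(\xi_x-\tau)_+^5A_xB_y]\big\|_*\le C_\tau\|A\|_{2,4}\|B\|_{0,2}.$$

**Lemma 3.2** *Let $A_x,B_y$ be smooth in $g$, with derivatives of polynomial growth. If $\mathbb E[A_xB_y\mid g]$ is even in $g$, then*
$$\big\|\mathbb E[f_1(\xi_x)f_2(\xi_y)A_xB_y]\big\|_*\le C\|A\|_{4,2}\|B\|_{4,2}.$$
*Moreover, for a scalar $\Gamma$ and a matrix $M$,*
$$\mathbb E\Big[f_1(\xi_x)f_2(\xi_y)\big(\Gamma+M[u_y,u_y]+M[g,g]-\operatorname{tr}M\big)\Big]=D\Gamma+M[w,w].\tag{6}$$

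### 3.2 Normalizing a rounding rule

A *template* assigns two objects to each color $i$:

* a profile $\varphi_i\in\{f_1,f_2,f_3\}$, where $f_1$ and $f_2$ are each used at most once;
* a bounded function $S_i\ge0$ on some $\mathbb R^p$, with Gaussian mean one.

For $x$ of color $i$, put $S_x=S_i(\langle\zeta_1,u_x\rangle,\dots,\langle\zeta_p,u_x\rangle)$, where the $\zeta_j$ are Gaussian vectors.

A *modulation* is a family $\alpha_x$, depending on $g$ and on its own independent randomness, such that:

* **(M1)** $|\alpha_x|\le\frac12$, the $\alpha_x$ are smooth in $g$ with derivatives of polynomial growth, and $\|\alpha\|_{4,8}\le1$;
* **(M2)** $\mathbb E[(1+\alpha_x)(1+\alpha_y)\mid g]$ is even in $g$;
* **(M3)** $\|\operatorname{avg}_a\varphi(\xi_{k,a})\alpha_{k,a}\|_2\le\|\varphi\|_\infty/\sqrt m$ for all $k$ and all bounded $\varphi$.

For $x,y$ of colors $i\ne i'$, the associated *ideal kernel* is
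$$I(x,y)=\mathbb E\big[\varphi_i(\xi_x)\varphi_{i'}(\xi_y)S_xS_y(1+\alpha_x)(1+\alpha_y)\big].$$

**Lemma 3.3** *For every template and $\delta>0$ there is $m_1$ with the following property. If $m\ge m_1$, then for every feasible SDP solution and every modulation there is $K\in\mathcal R$ with $\|K-I\|_*\le\delta$.*

*Proof.* Constants in this proof may depend on the template and on $\delta$. Fix a smooth nondecreasing $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

*Step 1: bounded profiles.* For $A,B$ as in Lemma 3.2,
$$\big\|\mathbb E[\varphi_i(\xi_x)\varphi_{i'}(\xi_y)A_xB_y]\big\|_*\le C\|A\|_{4,4}\|B\|_{4,4}.\tag{7}$$
For the pair $f_1,f_2$ this is Lemma 3.2. Every other pair contains $f_3$, and Lemma 3.1 applies with $\tau=0$.

The tail $f_1(t)\vartheta(t-T_1)$ equals $t_+^5$ times a function whose derivatives of order at most two are $O(T_1^{-4})$. Remove this tail from $f_1$ and rescale to mean one. For large $T_1$, Lemma 3.1 and (7) show that $I$ changes by at most $\delta/2$ and that (7) remains valid. So we may assume that all profiles are bounded. Let $B_0$ be a bound for $\frac32\|\varphi_i\|_\infty\|S_i\|_\infty$ over all colors.

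*Step 2: the response.* Let $T$ be large. Let $\kappa\ge0$ be smooth, supported in $[T,T+1]$, and of Gaussian mean one. Draw Gaussian vectors $g_1,\dots,g_\chi$. For $x$ of color $i$, put
$$W_x=\varphi_i(\xi_x)S_x(1+\alpha_x)\,\kappa(\langle g_i,u_x\rangle),\qquad\Theta_x=\prod_{i'\ne i}\vartheta(\langle g_{i'},u_x\rangle+T-1).$$
By independence, $\mathbb E[W_xW_y]=I(x,y)$. The factor $\kappa$ confines each color to a sparse random region. The factor $\Theta$ selects vectors whose antipodes avoid the regions of all other colors. We shall adjust the total mass only on these vectors.

Put $s_k=\operatorname{avg}_aW_{k,a}$ and $s_k'=\operatorname{avg}_aW_{k,a}\Theta_{k,a}$. Choose a smooth, compactly supported, nonzero $f_*$ with $0\le f_*\le\varphi_i$. Averaging over $x=(k,a)$, define
$$t_0=\operatorname{avg}_a\kappa(\langle g_i,u_x\rangle)(1-\Theta_x),\qquad t_\pm=\operatorname{avg}_af_*(\pm\xi_x)S_x\,\kappa(\langle g_i,u_x\rangle)\Theta_x.$$
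All three have positive means. Since $\mathbb Et_0=1-\mathbb E\Theta_x$, we can fix $T$ so large that $\frac32B_0\,\mathbb Et_0\le1$.

Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $[\frac12,\frac32]$, and equal to one on $[\frac34,\frac54]$. Put
$$\sigma_k=\prod_{j\in\{0,+,-\}}\psi(t_j/\mathbb Et_j).$$
This cutoff has the following properties.

1. It is even in $g$, and its derivatives of order at most four in $g,g_1,\dots,g_\chi$ are bounded.
2. By (1), $\sigma_k-1$ and its derivatives vanish outside an event of probability $O(1/m)$.
3. Where $\sigma_k>0$, we have $s_k-s_k'\le B_0t_0\le1$ and $s_k'\ge t_+/2\ge\mathbb Et_+/4$.

With $Y_k=\operatorname{avg}_a(\xi_{k,a})_+^5$, which is positive almost surely, define
$$F_x=\sigma_kW_x+G_x+R_x,\qquad G_x=\sigma_k\frac{1-s_k}{s_k'}W_x\Theta_x,\qquad R_x=(1-\sigma_k)\frac{(\xi_x)_+^5}{Y_k}.$$
Here $G_x=0$ where $\sigma_k=0$. Clearly $\operatorname{avg}_aF_{k,a}=1$. Property 3 gives $\sigma_kW_x+G_x\ge\sigma_kW_x(1-\Theta_x)\ge0$. So $F$ is a response. Also, $F_x-R_x$ is bounded, and all three summands of $F_x$ vanish when $\xi_x\le0$.

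*Step 3: two moment estimates.* First,
$$\|s_k-1\|_4\to0\quad\text{as }m\to\infty.\tag{8}$$
To see this, apply (1) conditionally to remove the factor $\kappa$, and then the factor $S_x$. Use (M3) to remove $\alpha$, and apply (1) to $\varphi_i$. Each step costs $O(m^{-1/2})$ in $L_2$. Since $s_k$ is bounded, (8) follows.

Second, every fixed negative moment of $Y_k$ is bounded for large $m$. Indeed, $\operatorname{avg}_a\xi_{k,a}=0$ gives $Y_k\ge(\frac12\operatorname{avg}_a|\xi_{k,a}|)^5$. Form $m'=\lfloor m/2\rfloor$ disjoint pairs of values $a$. The differences $\Delta_1,\dots,\Delta_{m'}$ of $\xi_{k,a}$ within these pairs are independent normal variables of variance at least $2$. Moreover,
$$\operatorname{avg}_a|\xi_{k,a}|\ge\frac1{3m'}\sum_j|\Delta_j|\ge\frac13\prod_j|\Delta_j|^{1/m'}.$$
For $m'\ge2q$, the moment of order $-q$ of the last product is at most $(\mathbb E|\Delta_1|^{-1/2})^{2q}$.

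The first two derivatives of $Y_k$ have bounded moments of every order. Approximating $1/Y_k$ by $1/(Y_k+\eta)$ with $\eta\downarrow0$, we conclude that $\|1/Y\|_{2,8}$ is bounded for large $m$. So is $\|F\|_{0,2}$.

*Step 4: the error.* We have
$$\begin{aligned}F_xF_y-W_xW_y={}&(\sigma_k\sigma_l-1)W_xW_y\\&+R_xF_y+(F_x-R_x)R_y\\&+G_x(F_y-R_y)+\sigma_kW_xG_y.\end{aligned}$$
We show that the expectation of each line tends to zero in $\|\cdot\|_*$.

For the first line, write $\sigma_k\sigma_l-1=(\sigma_k-1)\sigma_l+(\sigma_l-1)$ and apply (7) to each term. Evenness follows from (M2) and property 1. By (M1), properties 1 and 2, and Hölder's inequality, the factor containing $\sigma-1$ has $\|\cdot\|_{4,4}$-norm $O(m^{-1/8})$. The other factor has bounded norm.

For the second line, apply Lemma 3.1 with $\tau=0$. The smooth factor is $(1-\sigma)/Y$. Its $\|\cdot\|_{2,4}$-norm is $O(m^{-1/8})$ by Step 3 and property 2.

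For the third line, let $y$ have color $i'$. Apply Lemma 3.1 with $g_{i'}$ in place of $g$ and with $\tau=-T$. The function $F_y-R_y$ is bounded and vanishes unless $\langle g_{i'},u_y\rangle\ge T$. The factor $\Theta_x$ allows us to write
$$G_x=(\langle g_{i'},u_x\rangle+T)_+^5\,(1-s_k)A_x,$$
where $A_x$ and its first two derivatives in $g_{i'}$ are bounded, by properties 1 and 3. Crucially, $s_k$ does not depend on $g_{i'}$. So the lemma gives the bound $C\|1-s_k\|_4$, which tends to zero by (8). The last term is treated symmetrically.

All these estimates are uniform in the SDP solution and in the modulation. □

### 3.3 Removing the error

The pair $f_1,f_2$ gives the kernel $D$ on one block. The next lemma lets us obtain it approximately on all blocks at once.

**Lemma 3.4** *Suppose $\|\Psi\|_W<\infty$, $\Psi(0)=1$, and $\Psi>0$ on $[-1,1]$. Then $\Psi$ is a $\|\cdot\|_W$-limit of finite convex combinations of series $[S,S']$, where $S,S'$ are bounded, nonnegative, and of Gaussian mean one.*

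*Proof.* Truncating the series, we may assume that $\Psi$ is a polynomial. By Bernstein's theorem (see [19]), a polynomial that is positive on $[-1,1]$ is a nonnegative combination of products $(1+t)^j(1-t)^{j'}$. Evaluation at $t=0$ shows that the combination is convex.

Now $1\pm t=[f_1,f_2(\pm\,\cdot)]$, and products are realized with independent Gaussian coordinates. Finally, approximate $f_1$ in $L_2$ by bounded nonnegative functions of mean one. □

**Lemma 3.5** *For each $\chi$ there are $\varepsilon>0$ and $m_0(\chi)$ with the following property. If $m\ge m_0(\chi)$, $E\in\mathcal V$ and $\|E\|_*\le\varepsilon$, then some $K\in\mathcal R$ satisfies $\|D+E-K\|_*\le\varepsilon/2$.*

*Proof.* Let $N=\binom\chi2$.

*Step 1: a random template with kernel close to $D$.* Choose a pair $P$ of colors uniformly, and call it *active*. Give its two colors the profiles $f_1$ and $f_2$, and give $f_3$ to all other colors.

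For a pair $Q\ne P$, the two profiles give a series $[f_3,f_j]=\sum_pc_pt^p$. It vanishes at $t=-1$, and $\sum_pp|c_p|<\infty$ because $f_3$ is smooth. So it equals $(1+t)q_{PQ}(t)$, with $\|q_{PQ}\|_W<\infty$ and $q_{PQ}(0)=1$.

Let $\Psi_0$ be a power of $1-t^2/2$ so high that $q_{PQ}\Psi_0\le1+\frac1{2N}$ on $[-1,1]$ for all $P\ne Q$. Put
$$\Psi_Q=2N-1-2\sum_{P\ne Q}q_{PQ}\Psi_0.$$
Then $\Psi_Q(0)=1$, and $\Psi_Q\ge1/N$ on $[-1,1]$.

Assign the series $\Psi_0$ to every inactive pair. Toss a fair coin, and assign to the active pair the series $1$ on heads and $\Psi_P$ on tails. Approximate each nonconstant series by Lemma 3.4, with independent randomness for different pairs. Let $S_i$ be the product of the factors belonging to pairs that contain $i$.

This defines a distribution on finitely many templates. With $\alpha=0$ and exact series, the average ideal kernel on the block $Q$ would be given by
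$$\frac{1+t}{N}\Big(\frac{1+\Psi_Q}2+\sum_{P\ne Q}q_{PQ}\Psi_0\Big)=1+t.$$
Hence, for any prescribed $\delta>0$, we can make the average ideal kernel equal to $D(1+\Gamma_0)$ with $\gamma(\Gamma_0)\le\delta$.

We now write $E=DE-\rho E$ and produce the two terms by two modulations.

*Step 2: the term $DE$.* Assume $8\varepsilon\le\gamma_0$, and take $\alpha$ from Lemma 2.1 applied to $2E$. It is independent of $g$, so (M1) and (M2) hold. Since $\operatorname{avg}_a\alpha_{k,a}=0$, inequality (1) gives (M3). The average ideal kernel becomes $D(1+\Gamma_0)(1+2E)$.

*Step 3: the term $-\rho E$.* This modulation is zero on tails, and it is zero outside the active colors. On the active block, let $x$ carry $f_1$ and $y$ carry $f_2$. Write $E=D\Gamma+M[w,w]$ with $\gamma(\Gamma)+\gamma(M)\le\varepsilon$, and let $\Phi$ be the polynomial in parentheses in (6).

We claim that
$$-16N\Phi=\langle p_x(g),p_y(g)\rangle$$
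for vector-valued polynomials of degree at most two and $L_2$-norm at most $C\sqrt{N\varepsilon}$. Moreover, each coordinate is either even for all indices or odd for all indices.

To check this, consider an elementary part of $M$. If both slots are on the side of $x$, use the factors $A_x[g,g]-\operatorname{tr}A_x$ and $B_y$. The first has $L_2$-norm at most $\sqrt2|A_x|$. The case of two slots on the side of $y$ is symmetric. If there is one slot on each side, use $A_x[g]$ and $B_y[g]$; the trace is then a scalar block of no larger cost. All remaining terms are constant in $g$. Taking direct sums proves the claim.

Let $\zeta$ be a Gaussian vector in the tensor product space. On both active colors put
$$U_x=\langle\zeta,p_x(g)\otimes u_x\rangle,\qquad\alpha_x=\tfrac12\sin U_x.$$
Given $g$, the family $U$ is centered Gaussian, and its law is unchanged when $g$ is replaced by $-g$. This gives (M2) and $\mathbb E[\alpha_x\mid g]=0$. In particular, inactive blocks are unaffected. Conditional correlations within one vertex are at most $1/(m-1)$ in absolute value, which gives (M3).

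By hypercontractivity, $U$, $\nabla U$ and $\nabla^2U$ have $L_q$-norms $O_q(\sqrt{N\varepsilon})$, and $\nabla^3U=0$. For $N\varepsilon\le1$ the chain rule gives
$$\|U\|_{4,8}+\|\sin U\|_{4,8}\le C(N\varepsilon)^{1/2},\qquad\|\sin U-U\|_{4,2}\le C(N\varepsilon)^{3/2}.$$
So (M1) holds for small $\varepsilon$.

We have $\frac14\mathbb E[U_xU_y\mid g]=-4N\rho\Phi$ and
$$\sin U_x\sin U_y-U_xU_y=(\sin U_x-U_x)\sin U_y+U_x(\sin U_y-U_y).$$
Both parts of Lemma 3.2 now give
$$\big\|\mathbb E[f_1(\xi_x)f_2(\xi_y)\alpha_x\alpha_y]+4N\rho E\big\|_*\le CN^2\varepsilon^2.$$
A given block is active with the coin showing heads with probability $1/(2N)$, and then $\mathbb E[S_xS_y]=1$ on it. Hence the average ideal kernel is within $CN^2\varepsilon^2$ of $D(1+\Gamma_0)-2\rho E$.

*Step 4: conclusion.* Use the two modulations with equal probability. The average ideal kernel is within $2\delta+CN^2\varepsilon^2$ of $D+E$. Choose first $\varepsilon$ and then $\delta$ so that this is at most $\varepsilon/4$. These choices depend only on $\chi$. Finally, apply Lemma 3.3 with tolerance $\varepsilon/4$ to each of the finitely many templates, and mix the resulting responses. □

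**Theorem 3.6** *Let $\chi\ge2$ and $m\ge m_0(\chi)$. For every feasible solution of (SDP) on a properly $\chi$-colored graph, there is a random assignment such that*
$$\operatorname{Prob}\{z_k=a,\ z_l=b\}=\frac{1+\langle u_{k,a},u_{l,b}\rangle}{m^2}$$
*for all $a,b$ and all differently colored $k,l$. Consequently,*
$$v(\mathrm{HQP})\ge\frac{v(\mathrm{SDP})}{m-1},$$
*and the constant is best possible. For fixed $\chi$ and $\eta>0$, a randomized polynomial-time algorithm finds a solution of expected value at least $(1-\eta)v(\mathrm{SDP})/(m-1)$.*

*Proof.* Let $\mathcal B=\{E\in\mathcal V:\|E\|_*\le\varepsilon\}$, a compact convex set. Let $\ell'$ be any linear functional on kernels, and let $E$ maximize it over $\mathcal B$. Take $K$ from Lemma 3.5. The kernel $D+E-K$ lies in $\mathcal V$, and hence in $\frac12\mathcal B$. Therefore
$$\ell'(K)\ge\ell'(D)+\ell'(E)-\tfrac12\ell'(E)\ge\ell'(D).$$
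So no hyperplane separates $D$ from the compact convex set $\mathcal R$, and $D\in\mathcal R$. The inequality follows from (2).

For the algorithm, take $\ell'=\ell$. Maximizing $\ell$ over $\mathcal B$ is an SDP of polynomial size, and its solution supplies the factorizations used in Lemma 3.5. The response is then sampled from the explicit formulas above.

For tightness, take a single edge with $h(t)=\frac1m-\mathbf 1[t=1]$. Its optimum is $1/m$, while $u_{2,a}=-u_{1,a}$ has SDP value $1-1/m$. □

## 4 Matching hardness results

The single-edge example shows only that this particular relaxation cannot do better. We now show that other efficient algorithms cannot either.

We use UGC in its standard left-regular form [13, 15]. An instance is a bipartite graph whose edges carry permutations of a label set $[R]$. For every $\delta>0$ and a suitable constant $R$, the conjecture asserts that it is NP-hard to distinguish instances of value at least $1-\delta$ from instances of value at most $\delta$.

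Let $\lambda=(\lambda_j)_{j\ge1}$ be a rational sequence tending to zero. Define
$$b(\lambda)=\sup\ \frac1{\chi(\chi-1)}\sum_{i\ne i'}\sum_{j\ge1}\lambda_j\langle P_jF_i,P_jF_{i'}\rangle.$$
The supremum is over functions $F_1,\dots,F_\chi$ on a Gaussian space of any finite dimension, with values in $[0,m]$ and mean one.

**Lemma 4.1** *Assume UGC, and fix $m,\chi,\lambda$ and $\eta>0$. For instances given with a proper $\chi$-coloring, it is NP-hard to distinguish $v(\mathrm{HQP})\ge(m-1)\lambda_1-\eta$ from $v(\mathrm{HQP})\le b(\lambda)+\eta$.*

*Proof.* For each right vertex $w$ and each color $i$, introduce a table $f_w^i:\Omega_m^R\to\Omega_m$ satisfying $f_w^i(t\mathbf x)=tf_w^i(\mathbf x)$ for $t\in\Omega_m$. It has one variable, of color $i$, for each orbit. For a left vertex $v$, put
$$F_v^i(\mathbf x)=m\,\mathbb E_{w\sim v}\mathbf 1[f_w^i(\mathbf x\circ\pi_{vw})=1],$$
where $\pi_{vw}$ maps labels of $w$ to labels of $v$. This function has values in $[0,m]$ and mean one.

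Let $\mathcal T$ multiply Fourier level $j\ge1$ on $\Omega_m^R$ by $\lambda_j$ and annihilate constants. The objective is the average of $\langle F_v^i,\mathcal TF_v^{i'}\rangle$ over $v$ and $i\ne i'$.

The operator $\mathcal T$ commutes with $\mathbf x\mapsto t\mathbf x$. Averaging over $t$ and using $\mathcal T1=0$ expresses the objective as a linear combination of terms $m\mathbf 1[f_w^i(\mathbf x)=f_{w'}^{i'}(\mathbf x')]-1$. So it is an instance of (HQP).

Suppose a labeling satisfies a $1-\delta$ fraction of the edges. Let each table return the coordinate given by its label. On average, $F_v^i$ is then within $m\sqrt\delta$ in $L_2$ of $m\mathbf 1[\mathbf x_s=1]$, where $s$ is the label of $v$. So the objective tends to $(m-1)\lambda_1$ as $\delta\to0$.

For soundness, fix $p$ and $\tau>0$. Call $v$ *exceptional* if some $F_v^i$ has a coordinate whose influence in degrees at most $p$ is at least $\tau$. By convexity, for at least a $\tau/(2m)$ fraction of the neighbors $w$, the corresponding coordinate has such influence at least $\tau/2$ in $m\mathbf 1[f_w^i=1]$. Each table has at most $2pm/\tau$ coordinates of this kind. Choose a common color at random, and choose labels at random from these lists. This satisfies a fraction of edges at least proportional to the fraction of exceptional vertices, with a factor independent of $R$. So in an instance of value at most $\delta$, the exceptional fraction tends to zero with $\delta$. Each exceptional vertex contributes at most $m\sup_j|\lambda_j|$.

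For a nonexceptional vertex, write each $F_v^i$ as a multilinear polynomial in a real orthonormal basis, and substitute independent Gaussians. This preserves inner products level by level. Next multiply level $j$ by $\sigma^j$, for a fixed $\sigma<1$.

The invariance principle [17, Theorem 3.20] says that the resulting functions are arbitrarily close in $L_2$ to $[0,m]$-valued functions, provided $p$ is large and $\tau$ is small. A further small change restores mean one. The contribution of $v$ is therefore at most
$$b(\lambda)+m\sup_j|\lambda_j|(1-\sigma^{2j})+o(1).$$
Choose $\sigma$ close to one, then $p$ and $\tau$, and then $\delta$. □

**Theorem 4.2** *Assume UGC, and fix $m,\chi\ge2$. On instances given with a proper $\chi$-coloring, it is NP-hard to approximate (HQP) within any fixed ratio greater than*
$$\min\Big\{\frac1{m-1},\ \frac{C}{m\Lambda}\Big\},$$
*where $C$ is an absolute constant.*

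*Proof.* First take $\lambda_j=-(-\theta)^j$ with rational $0<\theta<1$. Then
$$\sum_j\lambda_j\langle P_jF_i,P_jF_{i'}\rangle=1-[F_i,F_{i'}](-\theta)\le1,$$
because the functions are nonnegative. Since $\lambda_1=\theta$, letting $\theta\to1$ gives the first bound.

For the second bound, let $\beta=2+\ln m/\ln\chi$ and $r=\ln\chi/(40\ln\beta)$, so that $\Lambda=1+40r$. If $r<2$, the first bound suffices. Otherwise put $s=\lfloor r/2\rfloor$, and take
$$\lambda_1=1,\qquad\lambda_j=-5\cdot9^s\quad(2\le j\le2s),\qquad\lambda_j=0\quad(j>2s).$$

Let $\bar F$ be the average of the $F_i$, and let $V=\sum_{j=2}^{2s}\|P_j\bar F\|_2^2$. After a rotation, $P_1\bar F=-\|P_1\bar F\|_2\,t$, where $t$ is the first coordinate. The polynomial $q=(s+1)^{-1/2}\sum_{j=0}^sH_j(t)$ satisfies
$$\mathbb Eq^2=1,\qquad\mathbb E[tq^2]=\frac2{s+1}\sum_{j=1}^s\sqrt j\ge\tfrac23\sqrt s,\qquad\|q^2\|_2\le3^s.$$
Hence
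$$0\le\mathbb E[\bar Fq^2]\le1-\tfrac23\sqrt s\,\|P_1\bar F\|_2+3^s\sqrt V,$$
which gives
$$\|P_1\bar F\|_2^2-5\cdot9^sV\le5/s.\tag{9}$$

Hypercontractivity from $L_{1+\delta}$ to $L_2$, with $\delta=r/(r+\ln m)$, gives
$$\sum_{j\le r}\|P_jF_i\|_2^2\le\delta^{-r}\|F_i\|_{1+\delta}^2\le\delta^{-r}m^{2\delta}\le\big(e^2(1+\tfrac{\ln m}r)\big)^r\le(40e^2\beta^2)^r.\tag{10}$$
Finally,
$$\sum_{i\ne i'}\langle P_jF_i,P_jF_{i'}\rangle=\chi^2\|P_j\bar F\|_2^2-\sum_i\|P_jF_i\|_2^2.$$
Combining this identity with (9) and (10), we obtain
$$b(\lambda)\le\frac{10}s+\frac{10}\chi(120e^2\beta^2)^r\le\frac{10}s+\frac{10}{\sqrt\chi}\le\frac{20}s.$$
Here we used $120e^2\beta^2\le\beta^{12}$ and $s\le\sqrt\chi$. Since $\Lambda\le164s$, Lemma 4.1 gives the second bound. □

## A Proofs of Lemmas 3.1 and 3.2

We repeatedly regard square-integrable random variables as Hilbert space vectors. Thus, for random tensors,
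$$\gamma(\mathbb E[A_x\otimes B_y])\le\|A\|_{0,2}\|B\|_{0,2}.$$
Put $X=\langle g,w\rangle=\xi_x+\xi_y$.

*Proof of Lemma 3.1.* We first show that
$$\|\mathbb E[X^2A_xB_y]\|_*\le C\|A\|_{2,2}\|B\|_{0,2}.\tag{11}$$
By truncating Hermite expansions, it suffices to treat polynomials in $g$. Two Gaussian integrations by parts give
$$\mathbb E[X^2A_xB_y]=2D\,\mathbb E[A_xB_y]+\sum_{j=0}^2\binom2j\mathbb E[\nabla^{2-j}A_x\otimes\nabla^jB_y][w,w].$$

Let $\mathcal N$ multiply Hermite degree $p$ by $p+1$. Orthogonality of different degrees gives
$$\mathbb E[\nabla^{2-j}A_x\otimes\nabla^jB_y]=\mathbb E[\mathcal N^{j/2}\nabla^{2-j}A_x\otimes\mathcal N^{-j/2}\nabla^jB_y].$$
On degree $p$, the operator $\nabla^j$ multiplies squared norms by $p(p-1)\cdots(p-j+1)$. So the two factors have norms at most $C\|A\|_{2,2}$ and $C\|B\|_{0,2}$. This proves (11).

Where the integrand of the lemma is nonzero, $\xi_x-\tau>0$ and $\xi_y+\tau\ge0$. There,
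$$1=X^2\int_0^\infty t\,e^{-t(\xi_x-\tau)}e^{-t(\xi_y+\tau)}\,dt.$$
Moreover,
$$\big\|(\xi_x-\tau)_+^5e^{-t(\xi_x-\tau)}A_x\big\|_{2,2}\le C_\tau(1+t)^{-3}\|A\|_{2,4},\qquad|e^{-t(\xi_y+\tau)}B_y|\le|B_y|.$$
Apply (11) for each $t$ and integrate. □

*Proof of Lemma 3.2.* Write $u=u_x$ and $v=-u_y$. Then $w=u-v$ and $\langle w,v\rangle=-D$. Let $\tilde g$ be another Gaussian vector. For $0\le s\le1$, put
$$Z_s=\big\langle sg+\sqrt{s(1-s)}\,\tilde g,\ u\big\rangle+\big\langle(1-s)g-\sqrt{s(1-s)}\,\tilde g,\ v\big\rangle.$$
This is a standard normal variable, and its covariance with $g$ is $z_s=v+sw$. For smooth $\varphi$ and $\Phi=\Phi(g)$, Gaussian interpolation gives
$$\frac d{ds}\mathbb E[\varphi(Z_s)\Phi]=\mathbb E[\varphi'(Z_s)\partial_w\Phi].$$
Integration by parts gives
$$\mathbb E[\varphi'(Z_0)\partial_w\Phi]=\mathbb E[X\varphi'(Z_0)\Phi]+D\,\mathbb E[\varphi''(Z_0)\Phi].$$
Taylor's formula in $s$ therefore yields
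$$\mathbb E\big[(\varphi(Z_1)-\varphi(Z_0)-X\varphi'(Z_0))\Phi\big]=D\,\mathbb E[\varphi''(Z_0)\Phi]+\int_0^1(1-s)\,\mathbb E[\varphi''(Z_s)\partial_w^2\Phi]\,ds.$$

Let $\varphi$ tend to $|t|$ by mollification. The factor multiplying $\Phi$ on the left becomes $|\xi_x|+\xi_x\operatorname{sign}\xi_y$. Multiplied by $\sqrt{2\pi}/2$, this is the even part of $f_1(\xi_x)f_2(\xi_y)$. Put $J_s(\Psi)=\mathbb E[\Psi(g)\mid Z_s=0]$. For even $\Phi$ we obtain
$$\mathbb E[f_1(\xi_x)f_2(\xi_y)\Phi]=D\,J_0(\Phi)+\int_0^1(1-s)\,J_s(\nabla^2\Phi)[w,w]\,ds.\tag{12}$$
Since $J_0(M[g,g])=\operatorname{tr}M-M[u_y,u_y]$, identity (6) follows.

It remains to bound $\gamma(J_s(\nabla^p\Phi))$ for $p\in\{0,2\}$ and $\Phi=\mathbb E[A_xB_y\mid g]$. The function $e(t)=\frac12e^{-|t|}$ satisfies $e-e''=\delta_0$, the point mass at zero. Two integrations by parts give
$$J_s(\Psi)=\sqrt{2\pi}\;\mathbb E\Big[e(Z_s)\big((2-Z_s^2)\Psi+2Z_s\,\partial_{z_s}\Psi-\partial_{z_s}^2\Psi\big)\Big].$$

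The functions $e(t)$, $te(t)$ and $(2-t^2)e(t)$ lie in $H^1(\mathbb R)$, so their Fourier transforms are integrable. Each is therefore a mixture, of finite total weight, of functions $\cos(\omega t+\theta)$. The variable $Z_s$ is the sum of a term depending on $x$ and a term depending on $y$. Hence $\cos(\omega Z_s+\theta)$ is the inner product of two random unit vectors in $\mathbb R^2$, one for each side.

Each derivative $\partial_{z_s}$ contracts a slot with $su_x-(1-s)u_y$, which does not increase $\gamma$. By the Leibniz rule,
$$\gamma(J_s(\nabla^p\Phi))\le C\|A\|_{4,2}\|B\|_{4,2}$$
uniformly in $s$. Substituting this into (12) completes the proof. □
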